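# Order and Worst-Case Efficiency of Local Scoring Rules on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous local scoring rule uses finitely many derivatives of a density and does not involve its normalizing constant. We determine, up to a constant factor, how many derivatives such a rule needs to compete with maximum likelihood. We treat densities on a sphere whose centered logarithm is a polynomial of degree at most $d$, bounded by $\kappa$, where $d\ge2$. The case $d=2$ is the Fisher–Bingham family. Rules are assumed to be continuously differentiable and proper on all smooth positive densities. Efficiency is measured in the worst case over parameters and linear submodels.

For every order $2\le k\le c\kappa$, the best efficiency is of order $\kappa^{-2\lceil d/2\rceil}$, and the Hyvärinen rule attains this rate. For $k\ge C\kappa$, an explicit strictly proper and orthogonally-invariant rule has efficiency at least $1-e^{-k}$. The constants depend only on $d$ and the dimension. The low-order bound also holds in the full model if the divergence of the rule is comparable to the Kullback–Leibler divergence within a factor $e^{\kappa/2}$.

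## 1 Introduction

Let $\mathcal X$ be the unit sphere in $\mathbb R^{n+1}$, $n\ge1$, with uniform probability measure $\mu$. Fix $d\ge2$, and let $V$ be the space of polynomial functions on $\mathcal X$ of degree at most $d$ and $\mu$-mean zero. We study the exponential families [2]

$$\mathcal M_\kappa:=\Big\{p_U=e^U\Big/\int e^U\mathrm d\mu\ :\ U\in V,\ \|U\|_\infty\le\kappa\Big\},\qquad\kappa\ge1 .$$

For $d=2$ these are Fisher–Bingham distributions.

The normalizing constant can be avoided by minimizing a proper, local and homogeneous scoring rule. The first such rule is due to Hyvärinen [8], and it was carried to manifolds in [3, 11]. Ehm and Gneiting [5] studied rules of order two on the line, and Parry et al. [15] found rules of every even order. Takasu, Yano and Komaki [16] constructed rules of order two on spheres. In a Fisher–Bingham submodel, their best rule had a squared error of about 105% of the maximum likelihood benchmark. This raises two questions. How efficient can a local rule be? What is gained by using more derivatives?

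Earlier answers concern particular rules or constructions. Score matching is nearly blind to the weights of separated modes [17], and Koehler et al. [9] relate its efficiency to isoperimetric constants. Nagai and Yano characterize exact efficiency for rules generated by a linear operator and a concave function [14]. They also improve on score matching through estimating equations that need not come from a scoring rule [13]. We know of no earlier efficiency bound that covers all proper local rules of a given order.

Let $\mathcal S_k$ be the class of continuously differentiable homogeneous rules of order at most $k$ that are proper on all smooth positive densities. Let $\mathcal E(S,\kappa)$ be the least asymptotic efficiency of $S$ over all $p\in\mathcal M_\kappa$ and all linear submodels through $p$, including the full model. Put $r:=2\lceil d/2\rceil$. We prove that

$$\sup_{S\in\mathcal S_k}\mathcal E(S,\kappa)\ \begin{cases}\asymp\kappa^{-r}, & 2\le k\le c\kappa,\\[2pt] \ge1-e^{-k}, & k\ge C\kappa,\end{cases}\tag{1}$$

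with constants depending only on $n$ and $d$. Thus, for the Fisher–Bingham family, no rule of order up to $c\kappa$ improves on the worst-case rate $\kappa^{-2}$ of the Hyvärinen rule. A further constant factor in the order removes almost the entire loss.

In the first line of (1), the unfavorable submodel has one parameter and may depend on the rule. For the full model we prove the same upper bound under the additional condition (10) on the divergence.

The main difficulty is that a rule in $\mathcal S_k$ need not be given by a concave kernel and obeys no growth condition. It could therefore put an enormous weight on the region between two modes. We show that propriety forbids this. When $k\le c\kappa$, the contribution of that region is exponentially small compared with the rule's own divergences between Watson distributions.

Section 2 collects definitions and elementary lemmas. Section 3 bounds the efficiency of all rules of low order, and Section 4 shows that the Hyvärinen rule attains the bound. Section 5 constructs the efficient rules. Section 6 states what remains open. Three calculations are deferred to the appendix.

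## 2 Preparation

Integrals over $\mathcal X$ are taken with respect to $\mu$. We write $\nabla$ and $\Delta$ for the gradient and the Laplacian on $\mathcal X$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $d$ and may change from line to line.

### 2.1 Local scoring rules and their divergences

Let $\mathcal Q$ be the set of positive $C^k$ functions on $\mathcal X$, and put $\tilde q(z):=q(z/|z|)$.

**Definition 1.** The class $\mathcal S_k$ consists of the functions $S(x,q)=s\big(x,(\partial^\alpha\tilde q(x))_{|\alpha|\le k}\big)$ on $\mathcal X\times\mathcal Q$ with the following properties.

1. The function $s$ is real-valued and continuous, and it has continuous first derivatives in the arguments other than $x$.
2. $S(x,\lambda q)=S(x,q)$ for $\lambda>0$.
3. $d_S(p,q):=\int p\,\{S(\cdot,q)-S(\cdot,p)\}\ge0$ for all smooth positive densities $p$ and $q$.

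The rules of [16] with a $C^3$ generating function belong to $\mathcal S_2$. Propriety on the model alone would be no restriction, since finitely many derivatives of $U$ at one point determine $U$, and hence its normalizing constant.

By scaling and $C^k$ approximation, the inequality in property 3 holds for all $p,q\in\mathcal Q$. Fix $q_*\in\mathcal Q$ and define

$$G_q:=S(\cdot,q_*)-S(\cdot,q),\qquad D(q):=\int qG_q=\max_{q'\in\mathcal Q}\int qG_{q'} .\tag{2}$$

**Lemma 1.**

(i) $D$ is nonnegative and positively homogeneous. If $q=\int q_\lambda\,\nu(\mathrm d\lambda)$ with $q,q_\lambda\in\mathcal Q$ and $\nu\ge0$, then $D(q)\le\int D(q_\lambda)\,\nu(\mathrm d\lambda)$.

(ii) If $q$ and $q+g$ are in $\mathcal Q$, then $\int gG_q\le D(q+g)$.

(iii) Let $q_1,q_2\in\mathcal Q$ agree to order $k$ on the boundary of a spherical cap. Let $q$ equal $q_1$ on the cap and $q_2$ elsewhere. Then $q\in\mathcal Q$ and $D(q)\le D(q_1)+D(q_2)$.

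*Proof.* Part (i) follows from (2) and $G_{q_*}=0$. For (ii), note that $\int gG_q\le D(q+g)-D(q)$. For (iii), define $q'$ by exchanging $q_1$ and $q_2$. Locality gives $D(q)+D(q')=D(q_1)+D(q_2)$, and $D(q')\ge0$. □

### 2.2 Asymptotic efficiency

For a density $p$, we denote the expectation, $L^2$ norm, standard deviation and correlation under $p$ by $E_p$, $\|\cdot\|_p$, $\sigma_p$ and $\operatorname{Corr}_p$. A correlation with a constant function is taken to be zero. For smooth $u$, the estimating function of $S$ in the direction $u$ is

$$K_pu:=-\frac{\partial}{\partial\theta}S(\cdot,pe^{\theta u})\Big|_{\theta=0}.$$

It is linear in $u$. For a nonzero subspace $T\subset V$, the efficiency at $p$ in the submodel with densities proportional to $pe^u$, $u\in T$, is

$$\operatorname{eff}(S,p,T):=\inf_{u\in T\setminus\{0\}}\ \sup_{w\in T}\ \operatorname{Corr}_p(u,K_pw)^2 .$$

This is the smallest eigenvalue of the Godambe information relative to the Fisher information. Under the usual conditions for asymptotic normality [4], it is the least ratio of the asymptotic variance of maximum likelihood to that of the minimum score estimator, over linear functions of the parameter. We put

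$$\mathcal E(S,\kappa):=\inf_{p\in\mathcal M_\kappa}\inf_{T}\operatorname{eff}(S,p,T)=\inf_{p\in\mathcal M_\kappa}\ \inf_{u\in V\setminus\{0\}}\operatorname{Corr}_p(u,K_pu)^2 .$$

Part (ii) of the next lemma is a form of the classical relation between the condition number of an operator and the angles through which it turns vectors.

**Lemma 2.**

(i) $K_p1=0$, $E_pK_pu=0$, and $E_p[uK_pu]\ge0$.

(ii) Let $T$ be a linear space of smooth functions. Suppose that $\operatorname{Corr}_p(w,K_pw)\ge\gamma>0$ for all nonconstant $w\in T$. Then, for nonconstant $u,v\in T$,

$$\frac{\|K_pu\|_p}{\sigma_p(u)}\le\frac{16}{\gamma^2}\,\frac{\|K_pv\|_p}{\sigma_p(v)} .$$

*Proof.* (i) The first identity is homogeneity. The second holds because $\int pS(\cdot,pe^{\theta u})$ is minimal at $\theta=0$. For the inequality, propriety gives $\int(pe^{\theta u}-p)(G_{pe^{\theta u}}-G_p)\ge0$. Divide by $\theta^2$ and let $\theta\to0$.

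(ii) Center $u$ and $v$ and scale them to unit variance. Put $w=v+\lambda u$, where $|\lambda|=\gamma/4$ and the sign is chosen so that $\lambda E_p[vK_pu]\le0$. Then $3/4\le\sigma_p(w)\le5/4$, and

$$\tfrac34\gamma\big(\tfrac\gamma4\|K_pu\|_p-\|K_pv\|_p\big)\le E_p[wK_pw]\le\tfrac54\|K_pv\|_p+\tfrac{\gamma^2}{16}\|K_pu\|_p .$$

Rearranging gives the claim. □

The following inequalities are proved in Appendix A.1.

**Lemma 3.** For $p\in\mathcal M_\kappa$ and $u\in V$,

$$E_p|\nabla u|^2\le C\kappa\,\sigma_p(u)^2,\qquad\sigma_p(u)^2\le C\kappa^{r-1}E_p|\nabla u|^2,\qquad\|u\|_\infty^2\le C\kappa^{2d}\sigma_p(u)^2 .$$

The Kullback–Leibler divergence satisfies $\operatorname{KL}(p_U,p_{U+u})=\int_0^1(1-\theta)\,\sigma_{p_{U+\theta u}}(u)^2\,\mathrm d\theta$. Hence, on $\mathcal M_\kappa$,

$$c\kappa^{-2d}\|u\|_\infty^2\le\operatorname{KL}(p_U,p_{U+u})\le\|u\|_\infty^2 .\tag{3}$$

## 3 Scoring rules of low order on unit spheres

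The classes $\mathcal S_k$ increase with $k$. In this section we may therefore take

$$S\in\mathcal S_k,\qquad k=\lfloor c_0\kappa\rfloor,\qquad\kappa\ge\kappa_0 .\tag{4}$$

The constants implied by $O(k)$ depend only on $n$ and $d$, and not on $c_0$. We first choose $c_0=c_0(n,d)$ small and then $\kappa_0=\kappa_0(n,d)$ large. In particular $\kappa\le e^k$, so fixed powers of $\kappa$ are $e^{O(k)}$.

### 3.1 Propriety on a single mode

For $\omega\in\mathcal X$, write $t=\omega^\top x$. The Watson density with axis $\omega$ is $W_\omega:=e^{\kappa t^2}/z_\kappa$, where $c\kappa^{-n/2}e^\kappa\le z_\kappa\le e^\kappa$. We measure the size of $S$ by

$$M:=\max_{\omega,\omega'}d_S(W_\omega,W_{\omega'})<\infty,$$

and we take $q_*$ in (2) to be one of the $W_\omega$.

Let $\mathcal C$ be the set of functions $\int W_\omega\,\nu(\mathrm d\omega)$, where $\nu$ is a finite nonnegative measure. It is a closed convex cone in $C(\mathcal X)$ containing the nonnegative constants. By Lemma 1(i),

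$$D(q)\le M\int q\qquad\text{for }q\in\mathcal C\setminus\{0\}.\tag{5}$$

Put $\tau:=1/400$ and $m:=k+n+4$. For a smooth function $h$ on the ball $\{|z|\le1+\tau\}\subset\mathbb R^{n+1}$, define

$$\|h\|_*:=\sum_{|\alpha|\le m}\frac1{\alpha!}\sup|\partial^\alpha h| .$$

This norm is submultiplicative by the Leibniz rule.

We fix two smooth functions $\chi$ and $\zeta$ of $t$, with values in $[0,1]$, such that

- $\chi=0$ for $t\le-\tau$ and $\chi=1$ for $t\ge\tau$;
- $\zeta=1$ for $|t|\le2\tau$ and $\zeta=0$ for $|t|\ge3\tau$;
- $\|\chi\|_*$ and $\|\zeta\|_*$ are at most $e^{O(k)}$.

These are Ehrenpreis cutoffs [7, Section 1.4]. They are obtained by convolving an indicator $m$ times with a mollifier of radius $\tau/(2m)$, which bounds the derivatives of order $j\le m$ by $(Cm)^j$.

The next lemma concerns only Watson densities. It is proved in Appendices A.2 and A.3.

**Lemma 4.** There are $\varepsilon_1,b\in(0,1/2]$, both at least $e^{-O(k)}$, with the following properties.

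(i) If $P$ is an even polynomial of degree at most $2k+3$ and $\|P\|_\infty\le\varepsilon_1$, then $1+P\in\mathcal C$.

(ii) There is an entire function $f$ such that $f(\omega^\top x)-2b\in\mathcal C$ for every $\omega$ and, for complex $t$,

$$|f(t)|\le Ce^{\kappa/5}\quad(|t|\le1.01),\qquad|f(t)-e^{\kappa t^2}|\le Ce^{-\kappa/500}\quad(|t|\le0.01).$$

Thus $f$ imitates $e^{\kappa t^2}$ near the equator, although its mass is exponentially smaller. Mixtures of Watson densities are even and analytic. Locality allows us to pass from them to arbitrary small perturbations.

**Lemma 5.** There is $\varepsilon\in(0,1/2]$ with $\varepsilon\ge e^{-O(k)}$ such that $D(1+h)\le4M$ whenever $\|h\|_*\le\varepsilon$.

*Proof.* Let $\mathcal H_j$ be the set of $C^k$ functions $h$ on $\mathcal X$ with $|h|\le1/2$ and $D(1\pm h)\le jM$. It is symmetric, and it is closed under averages that are $C^k$. Suppose that $h\in\mathcal H_j$ vanishes, with its derivatives up to order $k$, on the boundary of a cap. Since $D(1)\le M$, Lemma 1(iii) shows that the product of $h$ and the indicator of the cap lies in $\mathcal H_{j+1}$.

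*Even polynomials.* By (5), the polynomials in Lemma 4(i) lie in $\mathcal H_2$.

*All polynomials.* Let $P$ be even or odd, of degree at most $k+1$, with $\|P\|_\infty\le\varepsilon_1$. Choose $j\in\{k+1,k+2\}$ with the parity of $P$. Then $t^jP\in\mathcal H_2$, and so $t_+^jP\in\mathcal H_3$. The average of $t_+^j$ over $\omega$ is a constant that is at least $c2^{-j}$. Splitting a general polynomial into even and odd parts, we find $\varepsilon_2\ge e^{-O(k)}$ such that $\mathcal H_3$ contains every $P$ of degree at most $k+1$ with $\|P\|_\infty\le\varepsilon_2$.

*Functions of $t$.* It follows that $\varepsilon_22^{-k-1}(t-t_0)_+^{k+1}\in\mathcal H_4$ for $|t_0|<1$. For smooth $g$ on $[-1,1]$, put $[g]:=\sum_{j\le k+2}\sup|g^{(j)}|/j!$. Taylor's formula reads

$$g(t)=\sum_{j\le k+1}\frac{g^{(j)}(-1)}{j!}(t+1)^j+\int_{-1}^1\frac{g^{(k+2)}(t_0)}{(k+1)!}(t-t_0)_+^{k+1}\,\mathrm dt_0 .$$

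Hence $g(\omega^\top x)\in\mathcal H_4$ whenever $[g]\le\varepsilon_3:=\varepsilon_22^{-k-1}/(2k+5)$.

*General functions.* We represent $h$ as an average of ridge functions, as in [1]. Multiply $h$ by an Ehrenpreis cutoff that equals one on the unit ball and is supported in $\{|z|\le1+\tau\}$. Fourier inversion gives

$$h(x)=\int a(\xi)\cos(\xi^\top x+\varphi(\xi))\,\mathrm d\xi\qquad(x\in\mathcal X),$$

where $a\ge0$ and $|\xi|^ja(\xi)\le j!\,e^{O(k)}\|h\|_*$ for $j\le m$. The cosine is a function $g_\xi$ of $\xi^\top x/|\xi|$, and $[g_\xi]\le\sum_{j\le k+2}|\xi|^j/j!$. Applying the bound on $a$ with $j$ and with $j+n+2$ yields

$$\int a(\xi)[g_\xi]\,\mathrm d\xi\le e^{O(k)}\|h\|_* .$$

If the right-hand side is at most $\varepsilon_3$, then $h\in\mathcal H_4$. □

We can now show that, against small perturbations, $S$ is almost proper on each mode of $W_\omega$ separately.

**Theorem 1.** *Assume (4). For every $\omega$ and every smooth $h$ with $\|h\|_*\le e^{-\kappa/200}$,*

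$$\int\chi W_\omega\,\{S(\cdot,W_\omega)-S(\cdot,W_\omega e^h)\}\le\eta:=e^{-0.59\kappa}M .$$

*Proof.* Put $q_h:=e^{\kappa t^2+h}$ and $\phi_h:=f+\zeta(q_h-f)$. The function $\phi_h$ is positive, and it equals $q_h$ for $|t|\le2\tau$. Lemma 4(ii) and Cauchy's estimates on discs of radius $\tau$ give

$$\begin{aligned}\|\phi_h-f\|_*&\le\|\zeta(q_0-f)\|_*+\|\zeta q_0\|_*\,\|e^h-1\|_*\\&\le e^{O(k)}\big(e^{-\kappa/500}+e^{\kappa/10000-\kappa/200}\big)\le b\varepsilon/2,\end{aligned}$$

provided that $c_0$ is small. They also give $\|\phi_0\|_*\le e^{\kappa/5+O(k)}$.

Let $\|g\|_*\le b\varepsilon/2$. By Lemma 1, (5) and Lemma 5,

$$\int gG_{\phi_h}\le D(\phi_h+g)\le D(f-b)+b\,D\Big(1+\frac{\phi_h-f+g}{b}\Big)\le Ce^{\kappa/5}M .$$

By linearity, every smooth $g$ therefore satisfies

$$\Big|\int gG_{\phi_h}\Big|\le e^{\kappa/5+O(k)}M\,\|g\|_* .\tag{6}$$

Let $\hat q_h$ equal $q_h$ for $t\ge0$ and $\phi_h$ for $t\le0$. It is smooth. It coincides with $q_h$ near the support of $\chi$, and with $\phi_h$ near the support of $1-\chi$. Propriety and locality give

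$$0\ge\int\hat q_0(G_{\hat q_h}-G_{\hat q_0})=\int\chi q_0(G_{q_h}-G_{q_0})+\int(1-\chi)\phi_0(G_{\phi_h}-G_{\phi_0}).$$

By (6), the last integral has absolute value at most $e^{2\kappa/5+O(k)}M$. After division by $z_\kappa$, the integral in the theorem is bounded by $e^{-3\kappa/5+O(k)}M$. This is at most $\eta$ when $c_0$ is small. □

### 3.2 Upper bounds on efficiency

Put $a_0:=e^{-\kappa/100}$. Let $v$ be a smooth function of $t$ such that $0\le v\le1$ on $[-1,1]$ and $\|v\|_*\le e^{\kappa/200}$ for every $\omega$. Define

$$\delta:=\|v-\chi\|_{W_\omega}+a_0,$$

which does not depend on $\omega$.

Let $p$ be a density proportional to $W_\omega e^h$ with $\|h\|_\infty\le a_0$. Then $|W_\omega/p-1|\le3a_0$, so $\|\chi W_\omega/p-v\|_p\le3\delta$. Also, $\sigma_p(\chi)\to1/2$ uniformly as $\kappa\to\infty$. Hence, if $\delta\le1/36$,

$$\sigma_p(v)\ge\frac13,\qquad\Big|\int\chi W_\omega\,g-E_p[vg]\Big|\le3\delta\|g\|_p\quad\text{for all continuous }g.\tag{7}$$

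Consider the model

$$p_{\omega,a}\propto\exp\{\kappa t^2+av(t)\},\qquad\omega\in\mathcal X,\quad0\le a\le a_0 .\tag{8}$$

Up to additive constants, its scores form the space $T_{\omega,a}$ spanned by $v(t)$ and the functions $(2\kappa t+av'(t))\,\xi^\top x$ with $\xi\perp\omega$.

**Theorem 2.** *Assume (4), and let $v$ be as above. Then there are a density $p=p_{\omega,a}$ in (8) and a nonconstant $u\in T_{\omega,a}$ such that $0\le\operatorname{Corr}_p(u,K_pu)\le36\delta$.*

*Proof.* These correlations are nonnegative by Lemma 2(i). Suppose that all of them exceed $\gamma:=36\delta$. Then $a_0\le\gamma<1$. We abbreviate the subscript $p_{\omega,a}$ to $\omega,a$.

Put $F(a):=\int\chi W_\omega(G_{\omega,a}-G_{\omega,0})$. By (7),

$$F'(a)=\int\chi W_\omega K_{\omega,a}v\ge\Big(\frac\gamma3-3\delta\Big)\|K_{\omega,a}v\|_{\omega,a}=\frac\gamma4\|K_{\omega,a}v\|_{\omega,a}.$$

Theorem 1 gives $F(a_0)\le\eta$. Therefore, for every $\omega$,

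$$\int_0^{a_0}\|K_{\omega,a}v\|_{\omega,a}\,\mathrm da\le\frac{4\eta}\gamma .\tag{9}$$

Next, move $\omega$ at unit speed. The derivative of $G_{\omega,a}$ is then $K_{\omega,a}u$ for some $u\in T_{\omega,a}$ with $|u|\le3\kappa$. Lemma 2(ii) gives

$$\|K_{\omega,a}u\|_{\omega,a}\le144\kappa\gamma^{-2}\|K_{\omega,a}v\|_{\omega,a}.$$

Moreover, $p_{\omega,a}\ge e^{-\kappa-1}$, so $\|\cdot\|_{L^2(\mu)}\le2e^{\kappa/2}\|\cdot\|_{\omega,a}$.

Join $(\omega,0)$ to $(\omega',0)$ through $(\omega,a)$ and $(\omega',a)$, using a shortest arc for the middle step. Integrate the derivative of $G$ along this path, and average over $a\in[0,a_0]$. By (9),

$$\|G_{\omega,0}-G_{\omega',0}\|_{L^2(\mu)}\le2e^{\kappa/2}\Big(2+\frac{144\pi\kappa}{\gamma^2a_0}\Big)\frac{4\eta}\gamma\le C\kappa e^{-0.05\kappa}M .$$

Since $d_S(W_\omega,W_{\omega'})=\int W_\omega(G_{\omega,0}-G_{\omega',0})$ and $W_\omega\le C\kappa^{n/2}$, we obtain

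$$M\le C\kappa^{1+n/2}e^{-0.05\kappa}M .$$

For $\kappa\ge\kappa_0$ this forces $M=0$. Then (9) gives $K_{\omega,a}v=0$, which contradicts $\operatorname{Corr}_{\omega,a}(v,K_{\omega,a}v)>\gamma$. □

**Example 1.** Take $v=\chi$. Then (8) is a Watson model in which the axis and the relative weight of the two modes are unknown. For every rule satisfying (4), some one-parameter submodel has efficiency at most $36^2e^{-\kappa/50}$.

We now apply these results to the polynomial families.

**Theorem 3.** *Let $\kappa\ge1$, $k\le c_0\kappa$ and $S\in\mathcal S_k$.*

*(i) We have $\mathcal E(S,\kappa)\le C\kappa^{-r}$.*

*(ii) Suppose in addition that, for some $A>0$,*

$$A\operatorname{KL}(p,q)\le d_S(p,q)\le e^{\kappa/2}A\operatorname{KL}(p,q)\qquad\text{for all }p,q\in\mathcal M_\kappa .\tag{10}$$

*Then $\operatorname{eff}(S,p,V)\le C\kappa^{-r}$ for some $p\in\mathcal M_\kappa$.*

*Proof.* Efficiencies are at most one, so we may assume (4). Take

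$$v(t):=\int_{-1}^t(1-y^2)^{r/2-1}\mathrm dy\Big/\int_{-1}^1(1-y^2)^{r/2-1}\mathrm dy .$$

This is a polynomial of degree $r-1\le d$, and $|v-\chi|\le C(1-t^2)^{r/2}$ on $[-1,1]$. Laplace's method gives $E_{W_\omega}(1-t^2)^r\le C\kappa^{-r}$. Hence $\delta\le C\kappa^{-r/2}$.

(i) The centered logarithm of $W_\omega$ is bounded by $\kappa n/(n+1)$, so the model (8) lies in $\mathcal M_\kappa$. Its scores are polynomials of degree at most $d$. The claim follows from Theorem 2.

(ii) Fix $W=W_\omega$ and a linear extension of the elements of $V$ to polynomials on $\mathbb R^{n+1}$. Then $\|u\|_*\le C\|u\|_\infty$ for $u\in V$. In the manner of Ekeland's principle [6], let $u$ maximize

$$\int\chi W(G_{We^u}-G_W)-\delta\,\|G_{We^u}-G_W\|_W$$

over $\{u\in V:\|u\|_\infty\le a_0\}$. Let $p\in\mathcal M_\kappa$ be proportional to $We^u$.

The maximum is nonnegative, so Theorem 1 gives

$$d_S(W,p)\le\|G_p-G_W\|_W\le\eta/\delta\le e^{-0.58\kappa}M .$$

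Since $\operatorname{KL}(W_\omega,W_{\omega'})\le\kappa$, condition (10) gives $M\le A\kappa e^{\kappa/2}$. Using (10) again, together with (3), we obtain

$$\|u\|_\infty^2\le C\kappa^{2d+1}e^{-0.08\kappa}<a_0^2 .$$

Thus $u$ is an interior point. Perturb it by $\pm\theta w$ with $w\in V$, apply the triangle inequality, and let $\theta\to0$. This gives

$$\Big|\int\chi WK_pw\Big|\le\delta\|K_pw\|_W\le2\delta\|K_pw\|_p .$$

By (7), $|\operatorname{Corr}_p(v,K_pw)|\le15\delta$ for every $w\in V$. □

## 4 Efficiency of the Hyvärinen scoring rule

The Hyvärinen rule on $\mathcal X$ is

$$S_{\mathrm H}(x,q):=\Delta\log q(x)+\tfrac12|\nabla\log q(x)|^2 .$$

Its divergence is $\frac12E_p|\nabla\log(p/q)|^2$ [3, 8, 16]. It is therefore strictly proper, and it belongs to $\mathcal S_2$.

**Theorem 4.** *For every $\kappa\ge1$, $\mathcal E(S_{\mathrm H},\kappa)\ge c\kappa^{-r}$.*

*Proof.* Let $X$ range over the rotation fields $x^i\partial_j-x^j\partial_i$, $i<j$. They preserve $V$, and they satisfy $|\nabla u|^2=\sum_X(Xu)^2$ and $\Delta=\sum_XX^2$.

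For $p=p_U$, the adjoint of $X$ in $L^2(p)$ is $X^*=-X-(XU)$, and $K_p=\sum_XX^*X$. Since $XX^*-X^*X=-X^2U$ and $|X^2U|\le C\kappa$, Lemma 3 gives

$$\|X^*g\|_p^2=\|Xg\|_p^2-E_p[g^2X^2U]\le C\kappa\|g\|_p^2\qquad(g\in V).$$

Hence $\|K_pu\|_p^2\le C\kappa E_p|\nabla u|^2$, while $E_p[uK_pu]=E_p|\nabla u|^2$. By Lemma 3 again,

$$\operatorname{Corr}_p(u,K_pu)^2\ge\frac{E_p|\nabla u|^2}{C\kappa\,\sigma_p(u)^2}\ge c\kappa^{-r}.\qquad\square$$

Theorems 3 and 4 prove the first line of (1). By Lemma 3 and (3), $S_{\mathrm H}$ satisfies (10) for large $\kappa$. So the rate in Theorem 3(ii) is also sharp.

## 5 Orthogonally-invariant scoring rules of high order

Put $\lambda_j:=j(j+n-1)$, and for $N\ge1$ define

$$Z:=\prod_{j=1}^N\Big(1+\frac\Delta{\lambda_j}\Big).$$

This differential operator fixes constants and annihilates the spherical harmonics of degrees $1,\dots,N$. We use $Zq(x)$ as a local substitute for $\int q$.

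Let $\psi(y):=\log y$ for $y\ge e^{-N}$. For $y<e^{-N}$, let $\psi$ be the Taylor polynomial of degree $2N+2$ of the logarithm at $e^{-N}$. On that range,

$$\psi''(y)=-e^{2N}\sum_{j=0}^{2N}(j+1)(1-e^Ny)^j<0 .$$

Thus $\psi$ is concave and $C^{2N+2}$ on $\mathbb R$. With $y_q:=Zq/q$, we define

$$S_N(\cdot,q):=\psi(y_q)-y_q\psi'(y_q)+Z[\psi'(y_q)]+e^{-3N}S_{\mathrm H}(\cdot,q).\tag{11}$$

The first three terms follow a known recipe that builds a rule from a linear operator and a concave function [14]; see also [10, 15]. The point here is the choice of $Z$ and $\psi$. The rule does not depend on $d$ or $\kappa$.

**Theorem 5.** *The rule $S_N$ belongs to $\mathcal S_{4N}$, and it is strictly proper and orthogonally-invariant. If $\kappa\ge1$ and $N\ge C\kappa$, then*

$$\mathcal E(S_N,\kappa)\ge1-e^{-5N}.$$

*Under the same condition, for all $x\in\mathcal X$ and all distinct $p,q\in\mathcal M_\kappa$,*

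$$|S_N(x,p)+\log p(x)|\le e^{-2N},\qquad\Big|\frac{d_{S_N}(p,q)}{\operatorname{KL}(p,q)}-1\Big|\le e^{-2N}.$$

*Proof.* Locality, regularity, homogeneity and invariance follow directly from (11). Since $Z$ is symmetric in $L^2(\mu)$,

$$d_{S_N}(p,q)=\int p\,\{\psi(y_q)+(y_p-y_q)\psi'(y_q)-\psi(y_p)\}+e^{-3N}d_{S_{\mathrm H}}(p,q).$$

The integrand is nonnegative, so $S_N$ is strictly proper.

For $\rho\ge1$, let $\|g\|_{(\rho)}$ be the infimum of $\sum|g_\alpha|\rho^{|\alpha|}$ over all expansions $g=\sum g_\alpha x^\alpha$ on $\mathcal X$. This is a Banach algebra norm that dominates $\|g\|_\infty$. We claim that, with $L:=100e^3$,

$$\Big\|Zg-\int g\Big\|_{(\rho)}\le e^{-3N}\|g\|_{(L\rho)} .\tag{12}$$

If $l=|\alpha|\le N$, then $Zx^\alpha=\int x^\alpha$. In general, $\Delta x^\alpha=\sum_i\partial_i^2x^\alpha-\lambda_lx^\alpha$ on $\mathcal X$. So, on polynomials of degree at most $l$, $\Delta$ multiplies the weighted sum of coefficients by at most $2\lambda_l$. For $l>N$ and $j\le N$ we have $\lambda_l/\lambda_j\le l^2/j^2$, whence

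$$\|Zx^\alpha\|_{(\rho)}\le\rho^l\prod_{j\ge1}\Big(1+\frac{2l^2}{j^2}\Big)=\rho^l\,\frac{\sinh(\sqrt2\pi l)}{\sqrt2\pi l}\le(100^l-1)\rho^l .$$

Summation over $\alpha$ proves (12). In particular, $\|Zg\|_\infty\le2\|g\|_{(L)}$.

Let $p\in\mathcal M_\kappa$, let $u\in V$ satisfy $\|u\|_\infty=1$, and put $\bar u:=u-E_pu$. The norms $\|p\|_{(L^2)}$ and $\|p\bar u\|_{(L^2)}$ are at most $e^{C\kappa}$. Write $\vartheta$ for any bound of the form $e^{C\kappa-3N}$. When $N/\kappa$ is large, (12) and the Neumann series for $w:=1/Zp$ give

$$\|Zp-1\|_{(L)},\quad\|w-1\|_{(L)},\quad\|Z(p\bar u)\|_{(L)}\ \le\ \vartheta .$$

Also $y_p\ge e^{-\kappa}/2>e^{-N}$, so $\psi$ is the logarithm near the range of $y_p$. The last term of (11) contributes at most $\vartheta$ to $S_N$ and to $K_pu$. Omitting it, we have

$$\begin{aligned}S_N(\cdot,p)+\log p&=\log Zp+(Zp-1)+Z[p(w-1)],\\ K_pu-\bar u&=-(1+w)Z(p\bar u)-Z[p\bar u(w-1)]+Z[pw^2Z(p\bar u)] .\end{aligned}$$

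Every term on the right is uniformly bounded by $\vartheta$. This proves the bound on $S_N+\log p$.

By Lemma 3, $\|K_pu-\bar u\|_p\le\vartheta\,\sigma_p(u)$. Hence $\operatorname{Corr}_p(u,K_pu)^2\ge1-\vartheta^2$, which proves the efficiency bound.

Finally, let $u\in V$ be arbitrary and let $p_\theta:=p_{U+\theta u}$, $0\le\theta\le1$, be a segment in $\mathcal M_\kappa$. Lemma 2(i) gives

$$d_{S_N}(p_0,p_1)=\int_0^1\!\!\int(p_\theta-p_0)\,K_{p_\theta}u\ \mathrm d\mu\,\mathrm d\theta .$$

The same formula with $u-E_{p_\theta}u$ in place of $K_{p_\theta}u$ gives $\operatorname{KL}(p_0,p_1)$. Since $\int|p_\theta-p_0|\le2\|u\|_\infty$, the two divergences differ by at most $\vartheta\|u\|_\infty^2$. The last assertion follows from (3). □

Taking $N=\lfloor k/4\rfloor$ proves the second line of (1).

## 6 Conclusion

We have found the rate of the best worst-case efficiency of the rules in $\mathcal S_k$ over the linear submodels of $\mathcal M_\kappa$, for all orders $k\ge2$ outside the window $c\kappa<k<C\kappa$. Below the window, the Hyvärinen rule is optimal up to a constant factor. Above it, an explicit rule is exponentially close to the logarithmic score. In particular, no single rule in any $\mathcal S_k$ has efficiency bounded away from zero over all Fisher–Bingham submodels.

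We have not shown that the transition occurs at a single value of $k/\kappa$. We also do not know whether condition (10) can be removed from the bound for the full model. Our results concern the number of derivatives, and we make no claim that (11) is cheaper to evaluate than a numerical normalizing constant.

## Appendix A

### A.1 Proof of Lemma 3

Let $p=p_U$ and $g:=u-E_pu$. Fix $x$, and take stereographic coordinates $z\in\mathbb R^n$ centered at $x$. In these coordinates $g=P(z)/(1+|z|^2)^d$, where $P$ is a polynomial of degree at most $2d$. The second derivatives of $U$ are at most $C\kappa$ for $|z|\le1$. Hence $p\ge c\,p(x)$ on a half-ball $H$ of radius $\kappa^{-1/2}$ on which $z^\top\partial U(0)\ge0$.

Scaling and the equivalence of norms on polynomials give $|\partial P(0)|^2\le C\kappa^{1+n/2}\int_HP^2\,\mathrm dz$. Therefore

$$p(x)|\nabla u(x)|^2\le C\kappa^{1+n/2}\int_{\operatorname{dist}(x,y)\le2\kappa^{-1/2}}g(y)^2p(y)\,\mathrm d\mu(y).$$

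Integration over $x$ proves the first inequality.

Let $\Gamma_l$ be the sum of $(X_1\cdots X_ju)^2$ over $1\le j\le l$ and over all choices of the rotation fields $X_i$ of Section 4. These fields preserve $V$, so the first inequality can be iterated. It gives

$$E_p\Gamma_l\le C\kappa^{l-1}E_p|\nabla u|^2\qquad(1\le l\le2d).\tag{13}$$

Join $x$ to $y$ by a great circle arc of length $\alpha\le\pi$. Let $h(s)$ be the derivative of $u$ with respect to arc length, at distance $\alpha s$ from $x$. Then

$$\prod_{j=1}^d(\partial_s^2+j^2\alpha^2)\,h=0 .\tag{14}$$

We claim that, for every $\alpha\in[0,\pi]$, a real solution of (14) with zeros of multiplicity at least $r$ at both $0$ and $1$ vanishes identically.

If $\alpha=0$, the solution is a polynomial of degree less than $2d\le2r$, and the claim follows. If $\alpha>0$, it is a trigonometric polynomial in $\alpha s$ of degree at most $d$ with mean zero. Unless it vanishes, it has at most $2d$ zeros per period. This settles the case of odd $d$, where $2r>2d$. For even $d$, the two given zeros would be the only ones, and both would have even multiplicity. The solution would then not change sign, which contradicts its zero mean.

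Compactness in $\alpha$ and in the normalized initial data now yields

$$\max_{[0,1]}|h|\le C\sum_{j<r}\big(|h^{(j)}(0)|+|h^{(j)}(1)|\big).$$

Differentiation along a great circle is given by a linear combination of the rotation fields with bounded constant coefficients. Hence $|u(x)-u(y)|^2\le C\{\Gamma_r(x)+\Gamma_r(y)\}$. Integrating against $p(x)p(y)$ and using (13) proves the second inequality.

Equation (14) also gives $\max_{[0,1]}|h|\le C\sum_{j<2d}|h^{(j)}(0)|$. Since $y$ is arbitrary and $\int u=0$, we obtain $\|u\|_\infty^2\le C\Gamma_{2d}(x)$ for every $x$. The third inequality follows from (13) and the first. □

### A.2 Proof of Lemma 4(i)

By the Funk–Hecke and Rodrigues formulas [12], a spherical harmonic $Y$ of degree $l$ satisfies $\int W_\omega(x)Y(\omega)\,\mathrm d\mu(\omega)=\beta_lY(x)$, where

$$\beta_l=\frac{c_n}{z_\kappa\,2^l\,(n/2)_l}\int_{-1}^1\Big(\frac{\mathrm d^l}{\mathrm dt^l}e^{\kappa t^2}\Big)(1-t^2)^{l+n/2-1}\,\mathrm dt .$$

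Here $c_n>0$ depends only on $n$, the rising factorial satisfies $(n/2)_l\le(nl)^l$, and $\beta_0=1$.

Let $l$ be even with $2\le l\le2k+3\le\kappa/4$. The derivative in the integrand is then at least $(2\kappa t)^le^{\kappa t^2}$. The set $\{l/\kappa\le1-t^2\le2l/\kappa\}$ has length at least $1/\kappa$, and on it the integrand is at least $l^le^{\kappa-2l}\kappa^{-n/2}$. Hence $\beta_l\ge e^{-O(k)}$.

Expand $P=\sum_lY_l$ in harmonics of even degree. The dimensions of the spaces of harmonics grow polynomially in $l$, so $\|Y_l\|_\infty\le e^{O(k)}\|P\|_\infty$. In the identity

$$1+P=\int W_\omega\Big(1+\sum_l\beta_l^{-1}Y_l(\omega)\Big)\mathrm d\mu(\omega),$$

the weight is therefore positive when $\|P\|_\infty\le\varepsilon_1$, for a suitable $\varepsilon_1\ge e^{-O(k)}$. □

### A.3 Proof of Lemma 4(ii)

For $y\in\mathbb R^{n+1}$, put $w_y(x):=\exp\{(y^\top x)^2\}$. Let $Y_s$ be the Ornstein–Uhlenbeck process $\mathrm dY_s=-Y_s\,\mathrm ds+\mathrm dB_s$ started at $y$. Let $s_*$ be its exit time from the ball of radius $\sqrt\kappa$.

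For $|x|=1$, direct differentiation gives $(\frac12\sum_i\partial_{y^i}^2-y^\top\partial_y)w_y=w_y$. Thus $e^{-s}w_{Y_s}(x)$, stopped at $s_*$, is a bounded martingale. It follows that

$$w_y=E[e^{-s_*}w_{Y_{s_*}}]\in\mathcal C\qquad(|y|\le\sqrt\kappa).\tag{15}$$

We next show that

$$w_y-c/\kappa\in\mathcal C\qquad(|y|\le\sqrt\kappa/2).\tag{16}$$

Put $s_0:=\log\kappa$ and $\xi_s:=Y_s-e^{-s}y$. Then $|\xi_s|\le2\max_{s'\le s}|B_{s'}|$. The Gaussian bridge

$$\xi'_s:=\xi_s-\frac{\sinh s}{\sinh s_0}\,\xi_{s_0}\qquad(0\le s\le s_0)$$

is independent of $Y_{s_0}$. For large $\kappa$, the event $\max_s|\xi'_s|\le\sqrt\kappa/4$ has probability at least $1/2$. If this event occurs and $|Y_{s_0}|\le1$, then $|Y_s|\le3\sqrt\kappa/4+2<\sqrt\kappa$ for all $s\le s_0$. The density of $Y_{s_0}$ is at least $c$ on the unit ball. Hence the measure

$$\nu(\mathrm dz):=E\big[e^{-(s_*\wedge s_0)};\ Y_{s_*\wedge s_0}\in\mathrm dz\big]$$

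dominates $c/\kappa$ times Lebesgue measure on the unit ball. Now $w_y=\int w_z\,\nu(\mathrm dz)$ by optional stopping, and $\int_{|z|\le1}w_z\,\mathrm dz$ is a positive constant on $\mathcal X$. Together with (15), this proves (16).

Let $\xi\sim N(0,\frac{15}{32}I_{n+1})$, with first coordinate $\xi^1$, and put $R:=\sqrt\kappa/4$. A Gaussian integral gives $e^{\kappa t^2}=\frac14E\exp\{(Rt+\xi^1)^2\}$ for complex $t$. We define the entire function

$$f(t):=\tfrac14E\big[\exp\{(Rt+\xi^1)^2\};\ |\xi|\le R\big].$$

By rotation invariance, $f(\omega^\top x)=\frac14E[w_{R\omega+\xi}(x);\,|\xi|\le R]$. Since $|R\omega+\xi|\le\sqrt\kappa/2$ on this event, (16) shows that $f(\omega^\top x)-2b\in\mathcal C$ with $b=c/\kappa$.

The density of $\xi$ is proportional to $e^{-16|\xi|^2/15}$. For $|t|\le1.01$, we therefore have

$$|f(t)|\le e^{R^2(|t|^2+2|t|)}\,Ee^{|\xi|^2}\le Ce^{\kappa/5}.$$

For $|t|\le0.01$ and $|\xi|>R$, we have $|Rt+\xi^1|\le1.01|\xi|$. Since $16/15-1.01^2>1/25$,

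$$|f(t)-e^{\kappa t^2}|\le C\int_{|\xi|>R}e^{-|\xi|^2/25}\,\mathrm d\xi\le Ce^{-\kappa/500}.\qquad\square$$
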